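\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\B}{\mathcal{B}}
\begin{document}

\title{Secure Distributed Storage with Exact Repair:\\ When Is the MBR Point the Only Efficient Point?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $(n,k,d)$ distributed storage system (DSS) with exact repair, in which any $k$ nodes recover the file and any $d$ nodes repair a failed node. A Type-I adversary reads the contents of $l<k$ nodes, and a Type-II adversary reads their repair data. Tandon, Amuru, Clancy and Buehrer showed that, against a Type-II adversary with $l\ge1$, the minimum bandwidth regenerating (MBR) point is the only efficient point when $n\le4$ and when $k=d=n-1=l+1$. We determine all parameters with this property: it holds if and only if
\[
2d(k-l-1)(3d-k-2l+2)\le 3k(k-1)(2d-k-l+1).
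\]
For all other parameters we find the segment of the optimal Type-II tradeoff that starts at the MBR point, and we find the whole Type-II region when $l\ge1$ and either $l\ge k-2$ or $d\le6$. We also find the corresponding Type-I segment for all parameters. The converse proofs apply to linear and nonlinear codes. They rest on one new entropy inequality, valid for every $d\ge k\ge2$.
\end{abstract}

\section{Introduction}

Large files are commonly spread over many unreliable nodes, and replacing failed nodes consumes network bandwidth. In the model of Dimakis \emph{et al.} \cite{Dim}, each of $n$ nodes stores $\alpha$ units and any $k$ nodes recover the file. A failed node downloads $\beta$ units from each of $d$ helpers. Under \emph{exact} repair it must recover precisely what it lost.

Even without secrecy, the exact-repair tradeoff between $\alpha$ and $\beta$ is only partly understood. For $k=d=n-1$, Mohajer and Tandon \cite{MT} found the segment next to the minimum bandwidth regenerating (MBR) point. The whole tradeoff is known for $k=d$ \cite{TianKD}, for $k=3$ and $d=n-1$ \cite{SSK}, and for $k=4$ \cite{K4}. For general parameters, Tian \cite{TianLin} proved that cascade codes \cite{Cas} are optimal among \emph{linear} codes.

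Pawar \emph{et al.} \cite{Paw} added a wiretapper to the model, and Shah \emph{et al.} \cite{SRK} constructed optimal secure codes at the MBR point. Tandon \emph{et al.} \cite{TACB} compared a wiretapper who reads $l$ nodes (Type-I) with one who reads their repair data (Type-II). They found both tradeoffs for $n\le4$ and for $k=d=n-1=l+1$. In all these cases the MBR point is the only efficient Type-II point.

Shao \emph{et al.} \cite{Shao} showed that this remains true when $l$ is large enough, but that the $(7,6,6)$-DSS with $l=1$ has two corner points. Ye \emph{et al.} \cite{Ye} proved that for $k=d=n-1$ the exact condition is $l\ge(d-1)/4$. For $k<d$ they improved the sufficient condition of \cite{Shao}, without determining the exact one. Elmahdy \emph{et al.} \cite{EKM} constructed secure codes of both types for $k=d$ and every $n$.

As an example, take $n=6$, $d=5$, $k=4$ and $l=1$. The MBR code protects $9$ symbols with $(\alpha,\beta)=(5,1)$. The code of Section~\ref{Ach} protects $20$ symbols against a Type-II adversary with $(\alpha,\beta)=(11,4)$, so it needs less storage per symbol. For $k=3$ and $k=5$, no such saving turns out to be possible. For which parameters can extra bandwidth buy a reduction in storage, and at what price?

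This paper answers the first question completely, and the second near the MBR point. Its contributions are as follows.
\begin{enumerate}
\item For every $(n,k,d,l)$, we give a necessary and sufficient condition for the MBR point to be the only efficient Type-II point.
\item We determine the segment of the tradeoff that starts at the MBR point, for Type-I security always and for Type-II security whenever the condition fails. With $l=0$, this extends the first segment of the linear converse of \cite{TianLin} to all codes.
\item For $l\ge1$, we determine the whole Type-II region when $l\ge k-2$ or $d\le6$. This includes every system with $n\le7$ and every system with $k\le3$.
\end{enumerate}

Section~\ref{Model} gives the model and Section~\ref{Results} states the results. Section~\ref{Conv} proves the key inequality and the first theorem. Section~\ref{Ach} contains the codes and Section~\ref{Concl} concludes. The remaining converse proofs are in the Appendix.

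\section{System Model}\label{Model}

Throughout, $n>d\ge k\ge2$ and $0\le l<k$. We write $[m]=\{1,\dots,m\}$ and $W_J=(W_i)_{i\in J}$. All random variables have finite alphabets.

The file $F$ has entropy $\B$. Node $i$ stores $W_i$, which may depend on $F$ and on random keys. We require
\[
H(W_i)\le\alpha,\qquad H(F|W_K)=0\quad\text{whenever } |K|=k.
\]
To repair node $j$ from any set of $d$ other nodes, each helper $i$ sends a message $S_{ij}$, which may depend on the helper set. Let $U_j$ be the tuple of these $d$ messages. We require
\[
H(S_{ij}|W_i)=0,\qquad H(S_{ij})\le\beta,\qquad H(W_j|U_j)=0 .
\]

\subsection{Adversarial Models}

One of the following must hold for every set $L$ of $l$ nodes.
\begin{itemize}
\item Type-I security: $F$ is independent of $W_L$.
\item Type-II security: $F$ is independent of the collection of all messages that can be sent to nodes in $L$.
\end{itemize}
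Our converse proofs use only one repair of each wiretapped node.

A triple $(\alpha,\beta,\B)$ is \emph{achievable} if it is a limit of positive multiples of triples of secure codes. Running independent codes side by side adds their triples, so the achievable triples form a convex cone. The secrecy capacities $\B^S_I(\alpha,\beta)$ and $\B^S_{II}(\alpha,\beta)$ are the largest achievable values of $\B$.

\subsection{Two Operating Points}

Put $q=d-k$ and $p=q+1$. For $0\le i\le k$ define
\[
\Gamma_i=\sum_{j=i}^{k-1}(d-j),\qquad
\Lambda_i=\sum_{j=i}^{k-1}(d-j)(d-j-1),\qquad
A_i=\binom{d-i}{2}+\binom p2,\qquad N_i=\Lambda_i+i\Gamma_i .
\]
For $i<k$ we have $\Gamma_{i+1}=\binom{d-i}2-\binom p2$, and hence
\begin{align}
&A_i-A_{i+1}=d-i-1,\qquad A_i+\Gamma_{i+1}=(d-i)(d-i-1),\label{idA}\\
&N_i-N_{i+1}=A_i+i(d-i)=A_0-\tbinom i2 .\label{idN}
\end{align}

Repair gives $H(W_{i+1}|W_{[i]})\le(d-i)\beta$. Under either type of security this yields the bound of \cite{Paw},
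\begin{equation}\label{cut}
\B\le H(W_{[k]}|W_{[l]})\le\Gamma_l\beta .
\end{equation}
The MBR codes of \cite{SRK} achieve $(\alpha,\beta,\B)=(d,1,\Gamma_l)$ for all parameters and both types.

Section~\ref{Ach} gives a second code, with $(\alpha,\beta)=(A_0,d-1)$. It has $\B=N_l$ under Type-I security and $\B=\Lambda_l$ under Type-II security. The vectors $(d,1)$ and $(A_0,d-1)$ are linearly independent, because $d(d-1)-A_0=\Gamma_1>0$. The unique linear functions that match both codes are
\begin{align*}
\Phi_I(\alpha,\beta)&=\frac{\big((d-1)\Gamma_l-N_l\big)\alpha+\big(dN_l-A_0\Gamma_l\big)\beta}{\Gamma_1},\\
\Phi_{II}(\alpha,\beta)&=\frac{\big((d-1)\Gamma_l-\Lambda_l\big)\alpha+\big(d\Lambda_l-A_0\Gamma_l\big)\beta}{\Gamma_1}.
\end{align*}

\section{Main Results}\label{Results}

\begin{Theo}\label{T1}
Let $1\le l<k$. The MBR point is the only efficient Type-II point, that is,
\[
\B^S_{II}=\Gamma_l\min\left(\frac\alpha d,\beta\right)\quad\text{for all }\alpha,\beta,
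\]
if and only if
\begin{equation}\label{cond}
2d(k-l-1)(3d-k-2l+2)\le 3k(k-1)(2d-k-l+1).
\end{equation}
\end{Theo}

Since $A_0=qd+\binom k2$, we have
\[
d\Lambda_l-A_0\Gamma_l=\sum_{i=l}^{k-1}(d-i)\left[d(k-1-i)-\binom k2\right].
\]
This sum equals $(k-l)/12$ times the left side of \eqref{cond} minus its right side. Therefore
\begin{equation}\label{cond2}
\eqref{cond}\iff \Lambda_l/\Gamma_l\le A_0/d .
\end{equation}
In words, if any code needs less storage per file symbol than the MBR code, then the second code does.

The ratio $\Lambda_l/\Gamma_l$ decreases with $l$, so \eqref{cond} is a threshold on $l$. For $(k,d)=(20,25)$, for instance, it reads $l\ge7$. For $k=d$ it reads $l\ge(d-1)/4$, as in \cite{Ye}. It holds in all the cases treated in \cite{TACB}. The proof is in Section~\ref{Conv}.

\begin{Theo}\label{T2}
Let $0\le l<k$. For all $\alpha,\beta$,
\begin{align}
\B^S_I&\le\min\big(\Gamma_l\beta,\ \Phi_I(\alpha,\beta)\big),\label{segI}\\
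\B^S_{II}&\le\min\big(\Gamma_l\beta,\ \Phi_{II}(\alpha,\beta)\big)\qquad\text{if \eqref{cond} fails}.\label{segII}
\end{align}
Both bounds are equalities when $\alpha\ge A_0\beta/(d-1)$.
\end{Theo}

Theorems~\ref{T1} and~\ref{T2} together give both capacities, for every $(n,k,d,l)$, on the range $\alpha\ge A_0\beta/(d-1)$. The converse is proved in Section~\ref{App2}.

\begin{Theo}\label{T3}
Let $l\ge1$, and suppose that $l=k-2$ or $d\le6$. If \eqref{cond} fails, then for all $\alpha,\beta$,
\[
\B^S_{II}=\min\left(\Gamma_l\beta,\ \Phi_{II}(\alpha,\beta),\ \frac{\Lambda_l}{A_0}\alpha\right).
\]
\end{Theo}

Condition \eqref{cond} always holds for $l=k-1$. So Theorems~\ref{T1} and~\ref{T3} give the whole Type-II region whenever $l\ge1$ and either $l\ge k-2$ or $d\le6$. The case $(n,k,d,l)=(7,6,6,1)$ is due to \cite{Shao}. For the example in the introduction,
\[
\B^S_{II}=\min\left(9\beta,\ \frac{16\alpha+\beta}9,\ \frac{20\alpha}{11}\right).
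\]
The converse is proved in Section~\ref{App3}.

\section{Proof of Theorem~\ref{T1} and Intuition behind the Converse Proofs}\label{Conv}

Conditioning on the repair data of one node leaves a system with parameters $(k-1,d-1)$. We match the storage and total content of each such system by a formal mixture of our two codes, allowing negative weights. The key inequality says that the next repair leaks at least as much as it would in that mixture. We then follow the mixture through $l$ repairs.

Using one inequality for each number of wiretapped nodes is the approach of Ye \emph{et al.} \cite{Ye} for $k=d$. In that case Lemma~\ref{key} reduces to the inequality behind their Lemma~1. What is new is an inequality that remains tight at both codes when $k<d$.

\subsection{The Key Inequality}

Keep only the nodes in $[d+1]$, each repaired by the other $d$. As in \cite{Tian433}, we may assume \emph{symmetry}: joint entropies of the $W_i$ and $S_{ij}$ do not change when the nodes are permuted. To arrange this, run one independent, relabelled copy of the code for each permutation of $[d+1]$. This preserves every requirement and multiplies $\alpha,\beta,\B$ by the same factor.

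In a secure code, $k$ nodes determine the file but need not determine the keys or the other nodes. For this reason we measure repair data by a mutual information.

\begin{Lem}\label{key}
Consider a symmetric system on $d+1$ nodes with $H(S_{ij}|W_i)=H(W_j|U_j)=0$. For $2\le k\le d$ put
\[
a=H(W_1),\qquad M=H(W_{[k]}),\qquad b=\tfrac1d I(U_1;W_{[k]}).
\]
Then $a\le db$, $M\le\Gamma_0b$, and
\begin{equation}\label{keyineq}
3(k+2q)M\le k(k+3q+1)\,a+\big[(k+2q)\Gamma_0+kpq\big]\,b .
\end{equation}
The same holds when all entropies, in the hypotheses and in the conclusion, are conditioned on a random variable $Z$.
\end{Lem}

\begin{IEEEproof}
Every step below remains valid under conditioning on $Z$, so we omit $Z$. Since $W_1$ is a function both of $U_1$ and of $W_{[k]}$, we have $a\le db$.

Let $j\in[k]$ and $J\subseteq[k]\setminus\{j\}$, and write $S_{J\to j}=(S_{ij})_{i\in J}$. Symmetry and Han's inequality give
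\[
H(S_{J\to j})\ge\frac{|J|}dH(U_j)\ge|J|\,b .
\]
The tuple $S_{J\to j}$ is a function both of $U_j$ and of $W_J$. Hence
\begin{equation}\label{han}
I(U_j;W_{[k]}|W_J)\le db-H(S_{J\to j})=I(U_j;W_{[k]}|S_{J\to j})\le(d-|J|)\,b .
\end{equation}

Let $r_m$ be the joint entropy of the messages that one node sends to $m$ other nodes, and put $R=\sum_{m=0}^{k-1}r_m$. For $i\in[k]$ let
\[
O_i=(S_{ij})_{1\le j<i},\qquad O_i'=(S_{ij})_{i<j\le k}.
\]
Then $\sum_iH(O_i)=\sum_iH(O'_i)=R$ and $H(O_i,O_i')=r_{k-1}$.

\emph{Step 1: an upper bound on $R$.} This step is a form of Duursma's ordered repair bound \cite{Duu}. For $j\in[k]$, by \eqref{han} and the chain rule,
\[
(d-j+1)b\ge\sum_{i=j}^kI(U_j;W_i|W_{[i-1]})
\ge H(W_j|W_{[j-1]})+\sum_{i=j+1}^kH(S_{ij}|W_{[i-1]}).
\]
Summing over $j$ and using subadditivity gives
\[
\Gamma_0b\ge M+\sum_{i=1}^kH(O_i|W_{[i-1]}).
\]
In particular $M\le\Gamma_0b$. Since $O_i$ is a function of $W_i$, we have $H(O_i|W_{[i-1]})\ge H(O_i)-I(W_i;W_{[i-1]})$. These mutual informations sum to $ka-M$. Therefore
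\begin{equation}\label{s1}
2M+R\le ka+\Gamma_0b .
\end{equation}

\emph{Step 2: recovery with the help of the other $p$ nodes.} Suppose we know $W_k$, the tuples $O_1,\dots,O_{k-1}$, and all messages from the $p$ nodes outside $[k]$ to the nodes in $[k-1]$. Then we can repair nodes $1,\dots,k-1$ in this order. Indeed, the messages to node $j$ from later nodes are known, and the earlier nodes have already been repaired. Thus
\begin{equation}\label{s2}
M\le a+(R-r_{k-1})+p\,r_{k-1}=a+R+q\,r_{k-1}.
\end{equation}

\emph{Step 3: recovery in two opposite orders.} Put $C_j=S_{[k]\setminus\{j\}\to j}$. It is a function of $(O_1,\dots,O_k,W_{[j-1]})$, so
\[
M\le H(O_1,\dots,O_k)+\sum_{j=1}^kH(W_j|O_1,\dots,O_k,W_{[j-1]})
\le R+\sum_{j=1}^kH(W_j|C_j,O_j).
\]
Reversing the order of $[k]$ gives $M\le R+\sum_jH(W_j|C_j,O'_j)$. As $O_j$ and $O_j'$ are functions of $W_j$,
\begin{align*}
H(W_j|C_j,O_j)+H(W_j|C_j,O'_j)
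&=2H(W_j|C_j)-H(O_j|C_j)-H(O_j'|C_j)\\
&\le2H(W_j|C_j)-H(O_j,O_j'|C_j)\\
&=H(W_j|C_j)+H(W_j|C_j,O_j,O'_j)\\
&\le pb+a-r_{k-1}.
\end{align*}
The last line uses $H(W_j|O_j,O_j')=a-r_{k-1}$ and $H(W_j|C_j)\le I(U_j;W_{[k]}|C_j)\le pb$, which follows from \eqref{han}. Adding the bounds for the two orders gives
\begin{equation}\label{s3}
2M+k\,r_{k-1}\le2R+ka+kpb .
\end{equation}

Finally, add \eqref{s1}, \eqref{s2} and \eqref{s3} with weights $k+2q$, $k$ and $q$. Both $R$ and $r_{k-1}$ cancel, and \eqref{keyineq} remains.
\end{IEEEproof}

Inequality \eqref{keyineq} is an equality at $(a,b,M)=(d,1,\Gamma_0)$ and at $(A_0,d-1,\Lambda_0)$. To check this, substitute
\[
\Gamma_0=\frac{k(k+2q+1)}2,\qquad A_0=qd+\binom k2,\qquad \Lambda_0=\frac{k(3qd+k^2-1)}3 .
\]

For $0\le i\le k-2$, write \eqref{keyineq} for the parameters $(k-i,d-i)$ as $M\le\sigma_ia+\tau_ib$. The values of $q$ and $p$ do not change, so
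\[
\sigma_i=\frac{(k-i)(k-i+3q+1)}{3(k-i+2q)}\ge1,\qquad
\tau_i=\frac{\Gamma_i}3+\frac{(k-i)pq}{3(k-i+2q)}>0 .
\]
The two equality cases become
\begin{equation}\label{tight}
\Gamma_i=\sigma_i(d-i)+\tau_i,\qquad \Lambda_i=\sigma_iA_i+\tau_i(d-i-1).
\end{equation}

\subsection{Revealing One Repair at a Time}

For $0\le i\le k-1$ put
\[
a_i=H(W_{i+1}|U_{[i]}),\qquad M_i=H(W_{[k]}|U_{[i]}),\qquad
b_i=\frac{I(U_{i+1};W_{[k]}|U_{[i]})}{d-i}.
\]
Then $a_0\le\alpha$ and $b_0\le\beta$. Type-II security and file recovery give
\begin{equation}\label{sec}
\B=H(F|U_{[l]})\le M_l .
\end{equation}

The variable $U_{[i]}$ determines $W_{[i]}$, and hence every message sent by a node in $[i]$. So, conditioned on $U_{[i]}$, the remaining nodes satisfy the hypotheses of Lemma~\ref{key} with parameters $(k-i,d-i)$. For $0\le i\le k-2$ we obtain
\begin{equation}\label{lev}
a_i\le(d-i)b_i,\qquad M_i\le\Gamma_ib_i,\qquad M_i\le\sigma_ia_i+\tau_ib_i .
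\end{equation}
For the same $i$,
\begin{equation}\label{rec}
M_{i+1}=M_i-(d-i)b_i,\qquad a_{i+1}\le a_i-b_i .
\end{equation}
The equality is the definition of $b_i$. For the inequality, let $S=S_{i+2,i+1}$. Symmetry and subadditivity give $(d-i)H(S|U_{[i]})\ge H(U_{i+1}|U_{[i]})\ge(d-i)b_i$. Hence
\[
a_{i+1}\le H(W_{i+2}|U_{[i]},S)=a_i-H(S|U_{[i]})\le a_i-b_i .
\]
Substituting the first two bounds of \eqref{lev} into \eqref{rec} shows that
\begin{equation}\label{mono}
\frac{a_i}{d-i}\quad\text{and}\quad\frac{M_i}{\Gamma_i}\quad\text{are nonincreasing for }0\le i\le k-1 .
\end{equation}

Now put $s_i=A_i/(d-i)$ and $t_i=\Lambda_i/\Gamma_i$. By \eqref{cond2}, condition \eqref{cond} says that $t_l\le s_0$. For $0\le i\le k-2$,
\begin{equation}\label{order}
s_i<t_i<d-i-1,\qquad s_{i+1}<s_i,\qquad t_{i+1}<t_i .
\end{equation}
Indeed, $s_i<d-i-1$ by \eqref{idA}. By \eqref{tight}, $t_i$ is an average of $s_i$ and $d-i-1$ with positive weights. Likewise, by their definitions, $s_i$ is such an average of $s_{i+1}$ and $d-i-1$, and $t_i$ is such an average of $t_{i+1}$ and $d-i-1$.

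Because $s_i\ne t_i$, for $0\le i\le k-2$ there are unique real numbers $\xi_i,\eta_i$ with
\begin{equation}\label{mix}
(a_i,M_i)=\xi_i\,(d-i,\Gamma_i)+\eta_i\,(A_i,\Lambda_i).
\end{equation}
These are the weights of the formal mixture. Define $f_i(x)=\xi_i+\eta_ix$, so that
\[
f_i(s_i)=\frac{a_i}{d-i},\qquad f_i(t_i)=\frac{M_i}{\Gamma_i}.
\]

\begin{Lem}\label{chain}
For $0\le i\le k-2$ we have $f_i(d-i-1)\le b_i$. For $0\le i\le k-3$ we have $f_{i+1}\le f_i$ on the interval $[s_{i+1},t_{i+1}]$.
\end{Lem}

\begin{IEEEproof}
By \eqref{lev}, \eqref{mix} and \eqref{tight},
\[
\tau_ib_i\ge M_i-\sigma_ia_i=\tau_i\big(\xi_i+(d-i-1)\eta_i\big),
\]
which is the first claim. Substituting it into \eqref{rec} gives
\[
a_{i+1}\le\xi_i(d-i-1)+\eta_iA_{i+1},\qquad M_{i+1}\le\xi_i\Gamma_{i+1}+\eta_i\Lambda_{i+1}.
\]
These say that $f_{i+1}\le f_i$ at $s_{i+1}$ and at $t_{i+1}$. Both functions are affine, so the inequality holds in between.
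\end{IEEEproof}

\subsection{Completing the Proof of Theorem~\ref{T1}}

If \eqref{cond} fails, the Type-II code of Section~\ref{Ach} has $\B/\alpha=\Lambda_l/A_0>\Gamma_l/d$. So the condition is necessary.

Suppose that \eqref{cond} holds. By \eqref{cut} and the MBR code, it suffices to prove $\B/\Gamma_l\le\alpha/d$. If $l=k-1$, then $M_l=a_l$ and $\Gamma_l=d-l$, and the bound follows from \eqref{sec} and \eqref{mono}.

Let $l\le k-2$. Since $s_l<t_l\le s_0$, there is an $i<l$ with $s_{i+1}\le t_l\le s_i$. By \eqref{order}, $t_l\in[s_j,t_j]$ for all $i<j\le l$. If $f_i$ is nondecreasing, Lemma~\ref{chain} gives
\[
M_l/\Gamma_l=f_l(t_l)\le f_i(t_l)\le f_i(s_i).
\]
If $f_i$ is decreasing, \eqref{mono} gives
\[
M_l/\Gamma_l\le M_i/\Gamma_i=f_i(t_i)\le f_i(s_i).
\]
In both cases $\B/\Gamma_l\le a_i/(d-i)\le a_0/d\le\alpha/d$. This proves Theorem~\ref{T1}.

\section{Achievability Proofs}\label{Ach}

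Without secrecy, $(A_0,d-1,\Lambda_0)$ is the second cascade point \cite{Cas}. We need to count what a wiretapper sees, so we give a direct construction. We start from the second determinant code \cite{Det}, written with multilinear forms as in \cite{DLW}. Each node then stores some extra symbols, in the spirit of \cite{SSK}. Secrecy comes from standard linear precoding \cite{CY}. For $k=d$ the resulting parameters are those of \cite{Shao,EKM}.

Several choices below must avoid the zeros of finitely many nonzero polynomials, whose number and degrees are bounded in terms of $n$. We fix a finite field $\mathbb F$ large enough for all of them.

\subsection{The Underlying Code}

Choose $u_1,\dots,u_n\in\mathbb F^d$, any $d$ of which are independent. Let $\Omega$ be the space of trilinear forms $\phi$ on $\mathbb F^d$ satisfying
\[
\phi(x,y,y)=0,\qquad \phi(x,y,z)+\phi(y,z,x)+\phi(z,x,y)=0 .
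\]
A \emph{symbol} is a linear functional on $\Omega$. Let $D_j$ be the span of the symbols $\phi(u_j,y,z)$, and $E_j$ the span of the symbols $\phi(x,u_j,z)$. Then $D_j\subseteq E_j$, because
\[
\phi(u_j,y,z)=\phi(y,u_j,z)-\phi(z,u_j,y).
\]

\emph{Storage.} Node $j$ stores $\binom d2$ symbols spanning $D_j$, and $\binom p2$ extra symbols from $E_j$ that are chosen below. Call their span $V_j$. Thus $\alpha=A_0$.

\emph{Repair.} Helper $h$ sends node $j$ the linear form $z\mapsto\phi(u_h,u_j,z)$, which it computes from $D_h$. This form vanishes at $u_j$, so $\beta=d-1$. The vectors of any $d$ helpers form a basis. Their messages therefore span $E_j\supseteq V_j$, and repair is exact.

\emph{Dimensions.} Fix a set $K$ of $k$ nodes and relabel it as $[k]$. Extend $u_1,\dots,u_k$ to a basis $e_1,\dots,e_d$, and write $\phi_{hij}=\phi(e_h,e_i,e_j)$. Given the first condition defining $\Omega$, the cyclic sum is alternating. So the second condition imposes exactly one relation for each triple of distinct indices. Hence $\Omega^*$ is a direct sum of two-dimensional \emph{blocks}:
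\begin{itemize}
\item for each pair $\{i,j\}\subseteq[d]$, the span of $\phi_{iij}$ and $\phi_{jji}$;
\item for each triple $\{h,i,j\}\subseteq[d]$, the span of $\phi_{hij},\phi_{ijh},\phi_{jhi}$, which sum to zero.
\end{itemize}
For $j\in K$, the space $E_j$ is the sum of the blocks whose index set contains $j$. The space $D_j$ is spanned by one symbol from each of these blocks, namely the one with first index $j$. There are $\binom{d-i}2$ blocks with least index $i+1$. So for $J\subseteq K$ with $|J|=m$,
\begin{equation}\label{dims}
\dim\sum_{j\in J}E_j=\Lambda_0-\Lambda_m,\qquad
\dim\sum_{j\in J}D_j=m\binom d2-\binom m3 .
\end{equation}

\emph{File recovery.} The space $\sum_{j\in K}D_j$ contains every block with at least two indices in $K$. For each $j\in K$, exactly $q+\binom q2=\binom p2$ blocks have $j$ as their only index in $K$, and one symbol is missing from each. Taking these as the extra symbols gives
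\begin{equation}\label{span}
\sum_{j\in K}V_j=\sum_{j\in K}E_j .
\end{equation}
So for each $K$, \eqref{span} holds outside the zero set of a nonzero polynomial in the coefficients of the extra symbols. We choose them so that it holds for all $K$ at once.

For each $K$, the common kernel of the symbols in \eqref{span} has codimension $\Lambda_0$. Choose a subspace $\Omega_1\subseteq\Omega$ of dimension $\Lambda_0$ that meets all these kernels trivially. Draw $\phi$ uniformly from $\Omega_1$. Any $k$ nodes then determine $\phi$.

\subsection{Achievability under the Type-II Security Constraint}

Every message sent to node $j$ lies in $E_j$. By \eqref{dims}, each set of $l$ wiretapped nodes reveals a subspace of $\Omega_1^*$ of dimension at most $\Lambda_0-\Lambda_l$. Choose a subspace of $\Omega_1^*$ of dimension $\Lambda_l$ that meets all of these trivially. Let $F$ be the values at $\phi$ of a basis of it. Then $F$ is uniform, and it is independent of each wiretapper's observation. To store a given file, draw $\phi\in\Omega_1$ uniformly among the forms that produce it.

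This achieves $(A_0,d-1,\Lambda_l)$. There are now three ranges.
\begin{itemize}
\item If $\alpha\ge d\beta$, the MBR code achieves $\Gamma_l\beta$.
\item If $A_0\beta/(d-1)\le\alpha\le d\beta$, then $(\alpha,\beta)$ is a nonnegative combination of $(d,1)$ and $(A_0,d-1)$. The same combination of the two codes achieves $\Phi_{II}(\alpha,\beta)$.
\item If $\alpha\le A_0\beta/(d-1)$, the second code achieves $\Lambda_l\alpha/A_0$.
\end{itemize}
This proves the Type-II achievability claims of Theorems~\ref{T2} and~\ref{T3}.

\subsection{Achievability under the Type-I Security Constraint}

By \eqref{dims} and \eqref{idN}, the contents of $l$ nodes span at most $lA_0-\binom l3=\Lambda_0-N_l$ dimensions. The same precoding therefore achieves $(A_0,d-1,N_l)$. Combining this code with the MBR code achieves \eqref{segI} for $\alpha\ge A_0\beta/(d-1)$.

\section{Conclusion}\label{Concl}

Condition \eqref{cond} describes exactly when a Type-II adversary leaves the MBR point as the only efficient point, for all parameters and all codes. When it fails, the optimal tradeoff leaves the MBR point along a segment that we have determined. For $l\ge1$ with $l=k-2$ or $d\le6$, the other end of this segment is the minimum storage point.

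We have not determined the Type-II capacity for $\alpha<A_0\beta/(d-1)$ in the remaining cases, nor the Type-I capacity on that range. Lemma~\ref{chain} suggests a route for Type-II: find analogues of Lemma~\ref{key} that are tight at later pairs of cascade points.

\section{Appendix}

\subsection{Proof of Theorem~\ref{T2}}\label{App2}

The bound $\Gamma_l\beta$ is \eqref{cut}.

\subsubsection{Converse for the Type-II constraint}
If \eqref{cond} fails, then $l\le k-2$ and $t_l>s_0$. By \eqref{order},
\begin{equation}\label{nest}
[s_0,t_l]\subseteq[s_i,t_i]\qquad\text{for }0\le i\le l .
\end{equation}
So \eqref{sec} and Lemma~\ref{chain} give $\B/\Gamma_l\le f_l(t_l)\le f_0(t_l)$. We also have $f_0(s_0)\le\alpha/d$ and $f_0(d-1)\le b_0\le\beta$. Since $f_0$ is affine and $s_0<t_l<d-1$,
\[
\frac{\B}{\Gamma_l}\le\frac{(d-1-t_l)\,\alpha/d+(t_l-s_0)\,\beta}{d-1-s_0}
=\frac{\Phi_{II}(\alpha,\beta)}{\Gamma_l}.
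\]

\subsubsection{Converse for the Type-I constraint}
Put $G_i=H(W_{[k]}|W_{[i]})$, so that $\B\le G_l$. For $0\le i\le k-2$, apply Lemma~\ref{key} to the nodes outside $[i]$ with $Z=W_{[i]}$. In this system $M=G_i$, $a=G_i-G_{i+1}$ and $b\le\beta$. Hence
\[
G_0\le\sigma_0\alpha+\tau_0\beta,\qquad
G_{i+1}\le\Big(1-\frac1{\sigma_i}\Big)G_i+\frac{\tau_i}{\sigma_i}\beta .
\]
Define linear functions of $(\alpha,\beta)$ by
\[
\psi_0=\sigma_0\alpha+\tau_0\beta,\qquad \psi_{i+1}=\psi_i-\frac{\psi_i-\tau_i\beta}{\sigma_i}.
\]
Since $\sigma_i\ge1$, induction gives $G_i\le\psi_i(\alpha,\beta)$.

It remains to identify $\psi_l$. By \eqref{tight} and \eqref{idN},
\[
\frac{\Gamma_i-\tau_i}{\sigma_i}=d-i=\Gamma_i-\Gamma_{i+1},\qquad
\frac{N_i-\tau_i(d-1)}{\sigma_i}=A_i+i(d-i)=N_i-N_{i+1}.
\]
So, again by induction, $\psi_i(d,1)=\Gamma_i$ and $\psi_i(A_0,d-1)=N_i$. These two values determine a linear function, so $\psi_l=\Phi_I$.

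\subsection{Proof of Theorem~\ref{T3}}\label{App3}

By Theorem~\ref{T2}, it suffices to prove $\B\le\Lambda_l\alpha/A_0$.

\subsubsection{The case $l=k-2$}
Here $(d-l,\Gamma_l)=(p+1,2p+1)$ and $(A_l,\Lambda_l)=(p^2,2p^2)$. So \eqref{mix} gives $\xi_l=2a_l-M_l$. This is nonnegative, because $M_l$ is the conditional entropy of two nodes. Thus $f_l(x)/x$ is nonincreasing for $x>0$. By \eqref{nest} and Lemma~\ref{chain},
\[
\frac{\B}{\Gamma_l}\le f_l(t_l)\le\frac{t_l}{s_0}f_l(s_0)\le\frac{t_l}{s_0}f_0(s_0)
\le\frac{t_l}{s_0}\cdot\frac\alpha d=\frac{\Lambda_l\,\alpha}{\Gamma_lA_0}.
\]

\subsubsection{The case $d\le6$}
We may assume $1\le l\le k-3$. Ten triples $(k,d,l)$ remain. Condition \eqref{cond} holds for
\[
(4,4,1),\ (5,5,1),\ (5,5,2),\ (5,6,2),\ (6,6,2),\ (6,6,3).
\]
The other four have $l=1$ and are listed below.
\begin{center}
\begin{tabular}{c|cccc}
$(k,d)$ & $(4,5)$ & $(4,6)$ & $(5,6)$ & $(6,6)$\\\hline
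$\tau_0$ & $46/9$ & $7$ & $50/7$ & $7$\\
$\tau_1$ & $17/5$ & $34/7$ & $46/9$ & $5$
\end{tabular}
\end{center}
In each case $\tau_1<d<\tau_0$.

Apply Lemma~\ref{key} to the nodes other than node $1$, with $Z=W_1$. In this system $M=M_0-a_0$ and $a\le a_0$. Also $b\le b_0$, by \eqref{han}. So $M_0\le(1+\sigma_1)a_0+\tau_1b_0$. Since $\B\le M_1=M_0-db_0$, this bound and \eqref{lev} give
\[
\B\le(1+\sigma_1)a_0+(\tau_1-d)b_0,\qquad \B\le\sigma_0a_0+(\tau_0-d)b_0 .
\]
At $(a_0,b_0)=(A_0,d-1)$ both right sides equal $\Lambda_1$. For the second this follows from \eqref{tight}. For the first, use $\sigma_1A_0+\tau_1(d-1)=\Lambda_1+\Gamma_1$ and $A_0+\Gamma_1=d(d-1)$.

The coefficients of $b_0$ have opposite signs, so a convex combination of the two bounds has the form $\B\le c\,a_0$. Evaluating at $(A_0,d-1)$ gives $c=\Lambda_1/A_0$. Since $a_0\le\alpha$, the proof is complete.

\end{document}
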